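\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\vec}{\mathbf}
\newcommand{\bef}[2]{[#1\prec #2]}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Expert Graphs: The Exact Number of Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An expert graph records pairwise opinions on $n$ classes, each averaged over a hidden state. Mazaheri, Jain and Bruck showed that these graphs fill the interior of the linear ordering polytope. How many states does this take? Counting parameters shows that about $n/2$ are necessary, and Carath\'eodory's theorem shows that $\binom n2+1$ are sufficient. We prove that the answer is exactly $\binom n2$ for every $n\ge 18$. Equivalently, this is the worst-case number of components in a mixture of Bradley--Terry models. The lower bound holds on an open set of expert graphs. It comes from facets of the linear ordering polytope in which all coefficients, with at most one exception, are nonzero.
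\end{abstract}

\section{Introduction}
Specialists can appear to contradict one another even when all of them are right. In the \emph{expert graph} framework of Mazaheri, Jain and Bruck \cite{MJB}, the cause is an unobserved state. Each state has its own distribution on $n$ classes, and each expert reports a conditional probability on two classes, averaged over the states. The main theorem of \cite{MJB} says that the possible networks of opinions form the interior of the linear ordering polytope. It does not say how complicated the explanation of a given network must be.

To see what is at stake, picture a hospital with $100$ diagnoses and one specialist for each of the $4950$ pairs. We would like to explain their opinions on a patient by a short list of hidden medical histories. Each history brings $99$ free probabilities and one mixing weight, so $50$ histories already have more parameters than there are opinions. One might therefore expect a list of roughly that length to suffice. We will show that some consistent opinions require $4950$ histories, and that none require more.

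In general, Theorem~\ref{thm:main} shows that for $n\ge18$ the equivalence of \cite{MJB} holds with $k$ states \emph{if and only if} $k\ge\binom n2$.

\subsection{Related work}
The equivalence of \cite{MJB} was revisited, with applications to causality, in \cite{MJCB}. A single state is a Bradley--Terry model \cite{BT}, so an expert graph is a mixed logit model restricted to pairs. The ability of mixed logit models to reproduce random utility models was studied by McFadden and Train \cite{MT}, Saito \cite{Saito}, and Chang, Narita and Saito \cite{CNS}. The last paper bounds the number of components by the dimension plus one, which for pairs is $\binom n2+1$. Aledo et al.\ \cite{Aledo} bound the number of components in mixtures of deterministic rankings. Saving one component is an application of the classical Fenchel--Bunt theorem (see \cite{HR}). Our contribution is the matching lower bound. We know of no earlier lower bound beyond the parameter count, which is linear in $n$.

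There is a large literature on facets of the linear ordering polytope. Our way of proving an inequality, by splitting the classes into small groups and bounding each pair of groups, is modelled on the fence inequalities \cite{GJR,DFJ}. Those have zero coefficients on about half of the pairs, which makes them unsuitable here. Goemans and Hall \cite{GH} obtained facets from quadratic residue tournaments, whereas we need dense facets for every large $n$. To handle one residue of $n$ modulo $3$ we use the rotation of Bolotashvili, Kovalev and Girlich \cite{BKG}.

\subsection{Paper outline}
\begin{itemize}
\item Section~\ref{sec:framework} recalls the framework and defines the \emph{state number}.
\item Section~\ref{sec:facet} gives a condition on a facet that forces $\binom n2$ states.
\item Section~\ref{sec:dense} constructs an inequality from which such facets can be extracted.
\item Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:conclusion} lists what remains open.
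\item The Appendix contains the calculations for Section~\ref{sec:dense}. All of them can be checked by hand.
\end{itemize}

\section{The expert graph framework}\label{sec:framework}
\subsection{Notation}
\begin{itemize}
\item $\cY$ is a set of $n\ge2$ classes, $D=\binom n2$, and $[m]=\{1,\dots,m\}$.
\item A statement in square brackets is $1$ if true and $0$ if false. For a ranking of $\cY$, $x\prec y$ means that $x$ comes before $y$.
\item All graphs are complete. Edge-weights satisfy $f(x,y)=1-f(y,x)$, so they form a vector $\vec f\in\R^D$.
\item $\conv$, $\aff$ and $\inte$ denote convex hull, affine hull and interior.
\item $\binom t2=t(t-1)/2$ for every integer $t$. It is nonnegative, and vanishes only for $t\in\{0,1\}$.
\end{itemize}

\subsection{Expert graphs and rankings}
\begin{defn}
A \textbf{situational expert graph} has edge-weights $f(x,y)=p^{(x)}/(p^{(x)}+p^{(y)})$ for a strictly positive distribution $\vec p$ on $\cY$. An \textbf{expert graph with $k$ states} is a convex combination of at most $k$ situational expert graphs. We write $\cG_k$ for the set of these, and $\cG=\bigcup_k\cG_k$.
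\end{defn}

\begin{defn}
The \textbf{state number} $\kappa(n)$ is the least $k$ with $\cG_k=\cG$.
\end{defn}

\begin{defn}
A ranking $r$ has edge-weights $f_r(x,y)=\bef xy$. The \textbf{linear ordering polytope} $\cH$ is the convex hull of the vectors $\vec f_r$. We identify $r$ with the vertex $\vec f_r$.
\end{defn}

Exchanging two adjacent classes changes exactly one coordinate, so $\cH$ has dimension $D$. We will need to know what a state can look like in the limit. Let $\cK$ be the closure of $\cG_1$.

\begin{lem}\label{lem:tiers}
For each $\vec v\in\cK$ there is an ordered partition of $\cY$ into \textbf{tiers} such that $\vec v$ is a convex combination, with strictly positive coefficients, of all the rankings that list the tiers in order. If $\vec v\in\cG_1$, there is a single tier.
\end{lem}
\begin{IEEEproof}
Given $\vec p$, rank the classes by independent exponential arrival times with rates $p^{(x)}$. Then $x\prec y$ has probability $p^{(x)}/(p^{(x)}+p^{(y)})$, and $r=(r_1,\dots,r_n)$ has the Plackett--Luce probability \cite{Plackett}
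\[
w(r)=\prod_{i=1}^n\frac{p^{(r_i)}}{\sum_{j\ge i}p^{(r_j)}}>0 .
\]
This settles the case $\vec v\in\cG_1$. For a limit of such graphs, pass to a subsequence on which every ratio $p^{(x)}/p^{(y)}$ converges in $[0,\infty]$. Put $x$ and $y$ in the same tier if the limit is positive and finite, and put $x$ in an earlier tier if it is infinite. The $i$th factor of $w(r)$ has a positive limit exactly when $r_i$ is in the earliest tier among $r_i,\dots,r_n$.
\end{IEEEproof}

\section{The facet condition}\label{sec:facet}
\subsection{Scores and weights}
\begin{defn}
A \textbf{score} is an affine function $\Psi$ on $\R^D$. It is \textbf{valid} if $\Psi\ge0$ on $\cH$. Its \textbf{weight} $\psi(x,y)=-\psi(y,x)$ is the increase in $\Psi$ when adjacent classes $xy$ in a ranking are replaced by $yx$. For disjoint sets of classes, $\psi(A,A')=\sum_{x\in A,y\in A'}\psi(x,y)$.
\end{defn}

Thus a term $t\bef yx$ contributes $t$ to $\psi(x,y)$. For the rest of this section, fix a valid score $\Phi$ with weights $\phi$. Let $Z$ be the set of rankings on which it vanishes, and assume $Z\neq\emptyset$.

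\begin{obs}\label{obs:swap}
Suppose that $A,A'$ are adjacent blocks in a ranking of $Z$, and $\phi(A,A')=0$. Exchanging the blocks gives another ranking of $Z$. Hence $\psi(A,A')=0$ for every score $\Psi$ vanishing on $Z$.
\end{obs}

\subsection{Facets that need many states}
If a facet has no zero weight, a limiting state on it must be a single ranking, and so loses all of its free parameters. We can also tolerate zero weights of the following kind.

\begin{defn}
A pair $\{x,y\}$ is \textbf{idle} for $Z$ if
\begin{enumerate}
\item $x$ and $y$ are not adjacent in any ranking of $Z$, and
\item $\psi(x,y)=0$ for every score $\Psi$ vanishing on $Z$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:condition}
Let a valid score $\Psi$ define a facet $F\supseteq Z$ of $\cH$. Suppose that every pair with $\psi(x,y)=0$ is idle for $Z$. Then some open ball in $\inte\cH$ is at positive distance from $\cG_{D-1}$.
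\end{lem}
\begin{IEEEproof}
Let $S$ be the set of convex combinations of $D-1$ points of $\cK$. It is compact and contains $\cG_{D-1}$. Every point of $F$ is a limit of interior points of $\cH$, so it suffices to show that $F\not\subseteq S$.

Let $\Lambda$ be the linear space parallel to $\aff Z$. By the second condition in the definition, the coordinate vector of each idle pair lies in $\Lambda$.

Take $\vec z\in S\cap F$ and write it using at most $D-1$ components from $\cK$ with positive coefficients. Let $\vec v$ be one of them. All rankings that Lemma~\ref{lem:tiers} assigns to $\vec v$ lie in $F$. Two classes in a common tier can be placed next to each other in either order, so they have weight zero and form an idle pair. This has two consequences. First, $\vec v$ differs from some ranking $r_{\vec v}$ by an element of $\Lambda$. Second, either $\vec v\in Z$ or $\vec v$ is a convex combination of rankings outside $Z$. Indeed, if some tier has at least two classes, then every ranking assigned to $\vec v$ has an adjacent idle pair.

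Let $A$ be the set of components that belong to $Z$; for these, $r_{\vec v}=\vec v$. There are two cases.
\begin{enumerate}
\item If $\aff A=\aff Z$, then the affine hull of the rankings $r_{\vec v}$ is invariant under translation by $\Lambda$. So it contains $\vec z$. Its dimension is at most $D-2$.
\item Otherwise we use that $\vec z$ lies in the polytope $Q_A$ spanned by $A$ and the rankings outside $Z$.
\end{enumerate}
Since $\conv Z$ is a face of $\cH$, we have $Q_A\cap\conv Z=\conv A$. In the second case this has smaller dimension than $\conv Z$. Hence some point of $\conv Z$, and with it a neighborhood of that point in $F$, avoids all the polytopes from the second case. This neighborhood has dimension $D-1$, so the finitely many affine spaces from the first case do not cover it.
\end{IEEEproof}

\begin{exmp}\label{ex:three}
For $n=3$, the curl inequality $\bef xy+\bef yz+\bef zx\ge1$ defines a facet with no zero weight. So $\kappa(3)\ge3$.
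\end{exmp}

\section{A dense inequality}\label{sec:dense}
\subsection{Definition of the score}
Let $m\ge6$. Until Subsection~\ref{sec:rotation}, $n$ is $3m$ or $3m+2$. Split the classes into \textbf{units} $T_i=\{a_i,b_i,c_i\}$ for $i\in[m]$. If $n=3m+2$, there is one more unit $T_*=\{g,h\}$, with index $*=m+1$. If $n=3m$, everything involving $*$, $g$ or $h$ is to be omitted.

\begin{defn}
The \textbf{pattern} $s_i$ of a ranking is the order it induces on $T_i$, numbered as follows:
\[
\begin{array}{c|cccccc}
s_i&0&1&2&3&4&5\\\hline
\text{order}&abc&bac&acb&cba&bca&cab
\end{array}
\]
We set $s_*=0$ for $gh$ and $s_*=3$ for $hg$. The vector $\vec s$ of patterns is the \textbf{profile}, and $N_t$ is the number of its entries equal to $t$.
\end{defn}

Units interact through the matrices
\[
B=\begin{pmatrix}1&3&3\\-4&1&3\\-4&-4&1\end{pmatrix},\qquad
B^*=\begin{pmatrix}1&3\\-1&1\\-3&-1\end{pmatrix}.
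\]
Rows are indexed by $a,b,c$. Columns are indexed by $a,b,c$ in $B$ and by $g,h$ in $B^*$. Put
\[
\ell_i^*=\bef{b_i}{a_i}+\bef{c_i}{b_i},\qquad \ell_i=\ell_i^*+3\bef{c_i}{a_i}.
\]
Define a term for each pair of units, with $i<j\le m$ in the first line and $i\le m$ in the second:
\begin{align*}
X_{ij}&=12-\ell_i-\ell_j+\sum_{x,y}B_{xy}\bef{y_j}{x_i},\\
X_{i*}&=5-\ell_i^*-\bef hg+\sum_{x,y}B^*_{xy}\bef{y}{x_i}.
\end{align*}
Define also a term for each unit, and one correction:
\begin{align*}
L_i&=\bef{c_i}{b_i}+\bef{c_i}{a_i}\qquad(i<m),\\
L_m&=2\bef{c_m}{a_m},\qquad L_*=2\bef hg,\\
\delta&=\bef{a_m}{a_1}+\bef{c_1}{a_m}-\bef{b_1}{a_1}.
\end{align*}
With sums running over all units, our score is
\begin{equation}\label{eq:Phi}
\Phi=\sum_{i<j}X_{ij}+\sum_iL_i+\delta .
\end{equation}
As before, $\phi$ denotes its weights and $Z$ the set of rankings on which it vanishes. Note that $\phi(b_1,b_2)=1$.

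\subsection{Validity}
\begin{defn}
For a profile $\vec s$ with entries in $\{0,1,2,3\}$, the \textbf{standard ranking} $r(\vec s)$ consists of five consecutive segments, each listed by increasing $i$:
\begin{enumerate}
\item the classes $a_i$ with $s_i\in\{0,2\}$;
\item the blocks $b_ia_i$ with $s_i=1$, then $g$ if $s_*=0$;
\item the classes $b_i$ with $s_i=0$ and the blocks $c_ib_ia_i$ with $s_i=3$, merged by index, then $hg$ if $s_*=3$;
\item the blocks $c_ib_i$ with $s_i=2$, then $h$ if $s_*=0$;
\item the classes $c_i$ with $s_i\in\{0,1\}$.
\end{enumerate}
\end{defn}

Among rankings with its profile, a standard ranking minimizes all the $X_{ij}$ at once.

\begin{lem}\label{lem:pair}
Every ranking satisfies $X_{ij}\ge M(s_i,s_j)$ for all units $i<j$, where rows and columns are indexed by $0,\dots,5$ and
\[
M=\begin{pmatrix}
0&0&0&0&1&0\\
0&2&0&-1&0&0\\
0&-1&2&-1&0&0\\
0&-1&-1&2&3&3\\
0&0&0&3&3&3\\
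1&0&0&3&3&3
\end{pmatrix}.
\]
Equality holds for standard rankings. The inequality is strict if $j\le m$, $s_i=1$, $s_j\in\{0,2\}$ and $a_i\prec a_j$.
\end{lem}
\begin{IEEEproof}
This is a calculation on at most six classes, given in Appendix~\ref{apx:pair}.
\end{IEEEproof}

\begin{lem}\label{lem:valid}
The score $\Phi$ is valid.
\end{lem}
\begin{IEEEproof}
The quantity $W(\vec s)=\sum_{i<j}M(s_i,s_j)+\sum_iL_i$ depends only on the profile, and $\Phi\ge W+\delta$. On patterns $0,\dots,5$, the term $L_i$ takes the values $0,0,1,2,1,2$ for $i<m$, and $0,0,0,2,2,2$ for $i=m$. Let $I$ count the pairs $i<j$ with $(s_i,s_j)=(1,2)$. If there are no patterns $4$ or $5$, then
\begin{align*}
W={}&\sum_{t=1}^3N_t(N_t-1)-N_1N_2-N_2N_3-N_1N_3\\
&+I+N_2+2N_3-[s_m=2].
\end{align*}
The last two rows and columns of $M$ are nonnegative. Regrouping therefore gives, for every profile,
\begin{equation}\label{eq:W}
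\begin{aligned}
W\ge{}&\tbinom{N_1-N_2}2+\tbinom{N_2-N_3}2+\tbinom{N_1-N_3}2\\
&+I-[s_m=2]+N_4+N_5,
\end{aligned}
\end{equation}
with equality if $N_4=N_5=0$. When $s_m=2$, either $N_1\ge1$ and so $I\ge1$, or $N_1=0$ and the first binomial is positive. Thus $W\ge0$ always.

All terms are integers and $\delta\ge-1$, so it remains to show $\Phi-\delta>0$ when $\delta=-1$. In that case $b_1\prec a_1\prec a_m\prec c_1$, so $s_1=1$. If $s_m\in\{0,2\}$, Lemma~\ref{lem:pair} is strict for $X_{1m}$. Otherwise $W>0$. Indeed, $W=0$ would force $N_4=N_5=I=0$, and then $N_2=0$ because $s_1=1$. The binomials would give $N_3=0$ and $N_1=1$, so $s_m=0$.
\end{IEEEproof}

\subsection{Tight profiles force nonzero weights}
Call a profile \textbf{tight} if its standard ranking lies in $Z$. Evaluating $\delta$ on a standard ranking gives
\[
\Phi(r(\vec s))=W(\vec s)-[s_1=1\text{ and }s_m\in\{1,3\}].
\]
The equality case of \eqref{eq:W} now supplies many tight profiles.

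\begin{obs}\label{obs:tight}
A profile with entries in $\{0,1,2,3\}$ is tight in each of these cases:
\begin{itemize}
\item[(T1)] $N_3\le N_2\le N_1\le N_3+1$, and every $2$ has a smaller index than every $1$;
\item[(T2)] $s_m=2$, $N_2=1$ and $N_3\le N_1\le1$;
\item[(T3)] $s_1=1$, $s_m=3$, and all other entries are $0$.
\end{itemize}
\end{obs}

We do not claim that $\Phi$ itself defines a facet. It is enough that these profiles control the facets through $Z$.

\begin{lem}\label{lem:dense}
If a valid score $\Psi$ vanishes on $Z$ and $\psi(b_1,b_2)>0$, then all of its weights are nonzero.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:dense}.
\end{IEEEproof}

\subsection{Adding one class}\label{sec:rotation}
For $n=3m+1$, start from the construction on $3m$ classes and add a class $o$. Given a ranking, rotate it cyclically until $o$ is last, delete $o$, and evaluate $\Phi$. Call the result $\widehat\Phi$. This amounts to substituting
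\[
\bef xy+\bef yo+\bef ox-1
\]
for each $\bef xy$, so $\widehat\Phi$ is a valid score. Its weight on $(b_1,b_2)$ is still $1$. Its set $\widehat Z$ of zero rankings consists of all rotations of the rankings $(r,o)$ with $r\in Z$.

\begin{lem}\label{lem:rotation}
The pair $\{b_m,o\}$ is idle for $\widehat Z$. If a valid score $\Psi$ vanishes on $\widehat Z$ and $\psi(b_1,b_2)>0$, then its weights on all other pairs are nonzero.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:rotation}.
\end{IEEEproof}

\section{The exact number of states}\label{sec:main}
\begin{thm}\label{thm:main}
Let $D=\binom n2$. For every $n\ge2$,
\[
\cG_D=\cG=\inte\cH .
\]
For every $n\ge18$, there is an open ball of expert graphs at positive distance from $\cG_{D-1}$. In particular,
\[
\kappa(n)=\binom n2\qquad\text{for all }n\ge18 .
\]
\end{thm}

We prove the two assertions in turn. The first combines the equivalence of \cite{MJB} with the Fenchel--Bunt argument, and we include it for completeness.

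\subsection{$D$ states are sufficient}
\begin{IEEEproof}
By Lemma~\ref{lem:tiers}, each point of $\cG_1$ gives positive probability to every ranking, so $\cG\subseteq\inte\cH$. Taking $p^{(r_i)}$ proportional to $t^{-i}$ with $t\to\infty$ shows that every ranking $r$ lies in $\cK$. Thus the convex set $\cG$ has closure $\cH$, and so it contains $\inte\cH$.

Now take $\vec z\in\cG$ and move the origin to $\vec z$. By Carath\'eodory's theorem, either $\vec z\in\cG_D$, or $\vec z$ is interior to a simplex with vertices $\vec v_0,\dots,\vec v_D\in\cG_1$. In the latter case, the cone generated by $-\vec v_1,\dots,-\vec v_D$ has $\vec v_0$ in its interior and does not contain $\vec v_1$. The set $\cG_1$ is connected, so it contains a boundary point $\vec v$ of this cone. Then $\vec v+\sum_{i=1}^Dt_i\vec v_i=0$, where all $t_i\ge0$ and some $t_i=0$. Dividing by $1+\sum_it_i$ gives $\vec z\in\cG_D$.
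\end{IEEEproof}

\subsection{$D$ states are necessary}
\begin{IEEEproof}
Let $m=\lfloor n/3\rfloor\ge6$, and suppose first that $n\ne3m+1$. By Lemma~\ref{lem:valid} and Farkas' lemma, $\Phi$ is a nonnegative constant plus a positive combination of valid scores that define facets. Each of these scores vanishes on $Z$, because $\Phi$ does. Since $\phi(b_1,b_2)=1$, one of them has $\psi(b_1,b_2)>0$. By Lemma~\ref{lem:dense} it has no zero weight, so Lemma~\ref{lem:condition} applies.

If $n=3m+1$, decompose $\widehat\Phi$ in the same way. By Lemma~\ref{lem:rotation}, the only zero weight of the chosen facet is on a pair that is idle for $\widehat Z$. Again Lemma~\ref{lem:condition} applies.

In both cases the resulting ball lies in $\inte\cH=\cG$.
\end{IEEEproof}

\subsection{Implications}
Allowing small errors does not reduce the number of states.
\begin{cor}
For each $n\ge18$ there are an $\varepsilon>0$ and an expert graph on $n$ classes such that every mixture of fewer than $\binom n2$ Bradley--Terry models misses one of its edge-weights by at least $\varepsilon$.
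\end{cor}

The proof also gives a statement about the polytope alone.
\begin{cor}
For $n\ge18$ with $n\not\equiv1\pmod3$, the linear ordering polytope has a facet whose $\binom n2$ coefficients are all nonzero.
\end{cor}

\section{Conclusion}\label{sec:conclusion}
For every $n\ge18$ we have found the exact number of states at which expert graphs fill the interior of the linear ordering polytope. Although a state carries about $n$ parameters, in the worst case one state is needed for every expert.

The formula $\kappa(n)=\binom n2$ also holds for $n=2$ and, by Example~\ref{ex:three}, for $n=3$. We have not determined $\kappa(n)$ for $4\le n\le17$. Our hard graphs lie near the boundary of the polytope, and it would be interesting to know how many states a typical expert graph needs.

\appendices
\section{Proof of Lemma~\ref{lem:pair}}\label{apx:pair}
\subsection{Two triples}
Let $i<j\le m$, $s=s_i$ and $t=s_j$. If $k_x$ classes of $T_j$ precede $x_i$, the sum in $X_{ij}$ equals $R_a(k_a)+R_b(k_b)+R_c(k_c)$. Here $R_x(k)$ is the sum of the first $k$ entries of row $x$ of $B$, read in the order $t$. For $k=0,1,2,3$ its values are
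\begin{equation}\label{eq:R}
\begin{array}{c|c|c|c}
t&R_a&R_b&R_c\\\hline
0&0,1,4,7&0,-4,-3,0&0,-4,-8,-7\\
1&0,3,4,7&0,1,-3,0&0,-4,-8,-7\\
2&0,1,4,7&0,-4,-1,0&0,-4,-3,-7\\
3&0,3,6,7&0,3,4,0&0,1,-3,-7\\
4&0,3,6,7&0,1,4,0&0,-4,-3,-7\\
5&0,3,4,7&0,3,-1,0&0,1,-3,-7
\end{array}
\end{equation}
The $k_x$ are nondecreasing along the order $s$. Since $R_a$ is increasing, a minimizer takes $k_a$ as small as this allows. The minima are
\begin{equation}\label{eq:C}
\begin{array}{c|rrrrrr}
s\backslash t&0&1&2&3&4&5\\\hline
0&-12&-11&-11&-7&-7&-8\\
1&-11&-8&-10&-7&-7&-7\\
2&-11&-11&-8&-7&-7&-7\\
3&-7&-7&-7&0&0&0\\
4&-8&-7&-7&0&-1&-1\\
5&-7&-7&-7&0&-1&-1
\end{array}
\end{equation}
On the six patterns, $\ell_i$ takes the values $0,1,1,5,4,4$. Adding $12-\ell_i-\ell_j$ to \eqref{eq:C} gives $M$.

If $s=1$, $t\in\{0,2\}$ and $a_i\prec a_j$, then $k_a=k_b=0$. The sum is then at least $-8$, which exceeds both $-11$ and $-10$. This proves the strictness claim.

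We record the standard rankings for arbitrary weights, since we will need them again. Abbreviate $\psi(x_i,y_j)$ by $xy$, and put $\sigma=ba+ca+cb$. On a standard ranking, $\sum_{x,y}\psi(x_i,y_j)\bef{y_j}{x_i}-\sigma$ equals
\begin{equation}\label{eq:V}
\setlength{\arraycolsep}{3pt}
\begin{array}{c|cccc}
s\backslash t&0&1&2&3\\\hline
0&0&bb&cc&cc{-}ba\\
1&aa&-ba&aa{+}cc&cc{-}ba\\
2&bb&bb&-cb&bb{+}bc{+}cc\\
3&aa{-}cb&aa{+}ab{+}bb&aa{-}cb&-\sigma
\end{array}
\end{equation}
Substituting the entries of $B$, for which $\sigma=-12$, shows that standard rankings attain \eqref{eq:C}.

\subsection{A triple and the pair $\{g,h\}$}
Suppose that $k_y$ classes of $T_i$ precede $y\in\{g,h\}$. The sum in $X_{i*}$ is $S_g(k_g)+S_h(k_h)$, where $S_y(k)$ is the sum of all but the first $k$ entries of column $y$ of $B^*$, read in the order $s=s_i$. The last two columns below give its minimum over $k_g\le k_h$ and over $k_h\le k_g$:
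\[
\begin{array}{c|c|c|rr}
s&S_g&S_h&gh&hg\\\hline
0&-3,-4,-3,0&3,0,-1,0&-5&-4\\
1&-3,-2,-3,0&3,2,-1,0&-4&-4\\
2&-3,-4,-1,0&3,0,1,0&-4&-4\\
3&-3,0,1,0&3,4,3,0&-3&0\\
4&-3,-2,1,0&3,2,3,0&-3&0\\
5&-3,0,-1,0&3,4,1,0&-3&0
\end{array}
\]
Now $\ell^*_i$ takes the values $0,1,1,2,1,1$. So the minima of $X_{i*}$ are $0,0,0,0,1,1$ for $s_*=0$, and $0,-1,-1,2,3,3$ for $s_*=3$. These are at least the entries of columns $0$ and $3$ of $M$, with equality for $s\le3$.

Abbreviate $\psi(x_i,y)$ by $xy$, and put $\sigma^*=bg+cg+ch$. On a standard ranking, $\sum_{x,y}\psi(x_i,y)\bef y{x_i}-\sigma^*$ equals
\begin{equation}\label{eq:Vstar}
\begin{array}{c|cccc}
s_*\backslash s&0&1&2&3\\\hline
0&0&-bg&-ch&ag-ch\\
3&-bg&-bg&bh&-\sigma^*
\end{array}
\end{equation}
Substituting the entries of $B^*$, for which $\sigma^*=-5$, shows that standard rankings attain the minima. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:dense}}\label{apx:dense}
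Let $\Psi$ be any score vanishing on $Z$, and put $\theta=\psi(b_1,b_2)$. In a standard ranking, the order on $T_i\cup T_j$ depends only on $s_i$ and $s_j$. The zero profile is tight, so we can write
\begin{equation}\label{eq:expand}
\Psi(r(\vec s))=\sum_i\lambda_i(s_i)+\sum_{i<j}\mu_{ij}(s_i,s_j),
\end{equation}
where each term vanishes if one of its arguments is $0$. Explicitly,
\[
\mu_{ij}(s,t)=V(s,t)-V(s,0)-V(0,t),
\]
where $V(s,t)$ is the entry of \eqref{eq:V} or \eqref{eq:Vstar} for $s_i=s$ and $s_j=t$. Below we describe profiles by their nonzero entries.

\subsection{Equalities}
The next lemma does not assume that $\Psi$ is valid.

\begin{lem}\label{lem:equalities}
Put $\alpha_{1m}=2\theta$, and $\alpha_{ij}=\theta$ for all other $i<j\le m$. For a fixed pair of units, write $\mu_t=\mu_{ij}(t,t)$.
\begin{enumerate}
\item For $i\in[m]$, $\lambda_i(1)=0$ and $\lambda_i(2)=\theta[i<m]$. For every unit, $\lambda_i(3)=2\theta$.
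\item For $i<j\le m$, $\mu_{ij}(1,2)=0$ and $\mu_{ij}(1,3)=-\alpha_{ij}$. For all other distinct $s,t\in\{1,2,3\}$, $\mu_{ij}(s,t)=-\theta$. The weights $\psi(x_i,y_j)$ form the matrix
\[
\begin{pmatrix}
\alpha_{ij}&\mu_2+\theta&\mu_3+\theta\\
-\mu_1-\alpha_{ij}-\theta&\theta&\mu_1+\alpha_{ij}\\
-\mu_3-\alpha_{ij}-\theta&-\mu_2-2\theta&\theta
\end{pmatrix}.
\]
\item For $i\in[m]$, $\mu_{i*}(1,3)=\mu_{i*}(2,3)=-\theta$. The weights $\psi(x_i,y)$ with $y\in\{g,h\}$ form the matrix
\[
\begin{pmatrix}\theta&\mu_3+\theta\\-\theta&\theta\\-\mu_3-\theta&-\theta\end{pmatrix}.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: exchanging blocks.} The middle row of $B$, its middle column, and the whole of $B$ each sum to zero. So do the middle row and the whole of $B^*$. The two contributions of $\delta$ to $\phi(T_1,T_m)$ cancel. Hence $\phi(T_i,b_j)=\phi(T_i,T_j)=0$ for $i\ne j$, including $i=*$. A unit with pattern $3$ can therefore be moved past the other blocks of segment 3 without changing $\Phi$.

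Since $m\ge6$, (T1) contains a profile with $(s_i,s_j)=(3,0)$, using two other triples, and one with $(s_i,s_j)=(3,3)$, using four other triples. Observation~\ref{obs:swap} gives
\begin{equation}\label{eq:ties}
\psi(T_i,b_j)=\psi(T_i,T_j)=0\qquad(i\ne j).
\end{equation}
Next, $\phi(\{a_i,b_i\},g)=\phi(\{b_i,c_i\},h)=0$. The block $b_ia_i$ is adjacent to $g$ in the tight profile with a single $1$ at $i$. The block $c_ib_i$ is adjacent to $h$ in the tight profile with a $2$ at $i$ and, if $i<m$, a $1$ at $m$. Hence
\begin{equation}\label{eq:tiesstar}
\psi(\{a_i,b_i\},g)=\psi(\{b_i,c_i\},h)=0 .
\end{equation}

For two triples, \eqref{eq:ties} says $ab+bb+cb=ba+bb+bc=0$ and $aa+ac+ca+cc=bb$. Dropping the subscript $ij$, we obtain from \eqref{eq:V}
\begin{equation}\label{eq:mu}
\begin{gathered}
\mu(1,2)=0,\quad\mu(1,3)=-aa,\quad\mu(3,2)=-cc,\\
\mu(2,1)=\mu(3,1)=\mu(2,3)=-bb,\\
\mu_1=-ba-aa-bb,\qquad\mu_2=-cb-bb-cc,\\
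\mu_3=-ca-aa-cc .
\end{gathered}
\end{equation}
For a triple and $T_*$, \eqref{eq:ties} and \eqref{eq:tiesstar} say $ag=-bg=bh=-ch$ and $ah=-cg$. We obtain from \eqref{eq:Vstar}
\begin{equation}\label{eq:mustar}
\mu(1,3)=\mu(2,3)=bg,\qquad\mu_3=-cg-ag .
\end{equation}
These relations give parts 2 and 3 as soon as we know that $aa=\alpha_{ij}$ and $bb=cc=-bg=\theta$.

\emph{Step 2: patterns $1$ and $2$.} A single $1$ is tight, so $\lambda_i(1)=0$. A single $2$ at $m$ is tight, so $\lambda_m(2)=0$. A $2$ at $i$ with a $1$ at $j>i$ is tight, so
\begin{equation}\label{eq:beta}
\lambda_i(2)=\psi(b_i,b_j)\qquad(i<j\le m).
\end{equation}

\emph{Step 3: inserting a $3$.} For a unit $k$ and $i\in[m]\setminus\{k\}$, let $-P_k(i)$ be the interaction in \eqref{eq:expand} between a $1$ at $i$ and a $3$ at $k$. Let $-Q_k(i)$ be the same for a $2$ at $i$. By \eqref{eq:mu} and \eqref{eq:mustar},
\begin{equation}\label{eq:PQ}
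\begin{array}{c|ccc}
&i<k\le m&i>k&k=*\\\hline
P_k(i)&\psi(a_i,a_k)&\psi(b_k,b_i)&-\psi(b_i,g)\\
Q_k(i)&\psi(b_i,b_k)&\psi(c_k,c_i)&-\psi(b_i,g)
\end{array}
\end{equation}
Let $i,j\in[m]\setminus\{k\}$ be distinct, with $j<i$ or $j=m$. By (T1) and (T2), the profile with a $1$ at $i$ and a $2$ at $j$ is tight, both with and without a $3$ at $k$. Hence
\[
\lambda_k(3)=P_k(i)+Q_k(j).
\]
If $k\ne m$, taking $j=m$ shows that $P_k$ is constant away from $m$. Comparing $i=m$ with another index $i>j$, for the smallest available $j$, shows that $P_k$ is constant everywhere. Every $j$ has an admissible partner $i$, so $Q_k$ is constant too. If $k=m$, taking $j=1$ shows that $P_m(i)$ is constant for $i\ne1$, and taking $i=m-1$ shows that $Q_m(j)$ is constant for $j\ne m-1$. In all cases call the constants $P_k$ and $Q_k$, so that $\lambda_k(3)=P_k+Q_k$.

\emph{Step 4: moving the $3$.} Given units $k\ne l$, choose $j_1<j_2<i_1<i_2$ in $[m]\setminus\{k,l\}$. These indices avoid the two exceptions in Step 3. Put a $2$ at $j_1$ and $1$'s at $i_1,i_2$. Adding a $3$ at either $k$ or $l$ gives a profile of type (T1), so
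\[
\lambda_k(3)-2P_k-Q_k=\lambda_l(3)-2P_l-Q_l .
\]
Thus $P_k=P_l$. Both profiles remain of type (T1) if we add a $2$ at $j_2$, which gives $Q_k=Q_l$. By \eqref{eq:PQ}, $P_1=Q_2=\theta$. So all the constants equal $\theta$, and $\lambda_k(3)=2\theta$.

The last two columns of \eqref{eq:PQ} now give $bb=cc=-bg=\theta$ for all pairs of units, and \eqref{eq:beta} gives $\lambda_i(2)$. The first column gives $\psi(a_i,a_k)=\theta$ unless $(i,k)=(1,m)$. Finally, (T3) gives $\psi(a_1,a_m)=\lambda_m(3)=2\theta$.
\end{IEEEproof}

The weights inside a unit follow by changing that unit alone, starting from the zero profile. Let $\eta=[n=3m+2]$. From \eqref{eq:V}, \eqref{eq:Vstar} and Lemma~\ref{lem:equalities}, with $j$ ranging over $[m]$,
\begin{equation}\label{eq:inside}
\begin{aligned}
\psi(a_i,b_i)&=-(m-1+\eta+[i=1])\theta,\\
\psi(b_i,c_i)&=\lambda_i(2)-(m-1+\eta)\theta,\\
\psi(a_i,c_i)&=2\theta-\lambda_i(2)-\sum_{j>i}\big(\mu_{ij}(2,2)+\theta\big)\\
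&\qquad-\sum_{j<i}\big(\mu_{ji}(1,1)+\alpha_{ji}\big),\\
\psi(g,h)&=(2-m)\theta .
\end{aligned}
\end{equation}
The third line is obtained by computing $\lambda_i(3)-\lambda_i(1)-\lambda_i(2)$.

\subsection{Inequalities}
Now assume that $\Psi$ is valid and $\theta>0$. We claim that
\begin{equation}\label{eq:nonneg}
\mu_{ij}(t,t)\ge0
\end{equation}
whenever it is defined. In each case we evaluate \eqref{eq:expand} on one profile, using Lemma~\ref{lem:equalities}.
\begin{itemize}
\item For $t=1$, put $1$'s at $i,j$. The value is $\mu_{ij}(1,1)$.
\item For $t=2$, put $2$'s at $i,j$, a $1$ at a third triple $l$, and a $3$ at a fourth triple. If $j<m$, choose $l=m$. The value is $\mu_{ij}(2,2)-\theta[i<l]$.
\item For $t=3$, put $3$'s at $i,j$, and a $2$ followed by a $1$ at two other triples. The value is $\mu_{ij}(3,3)$.
\end{itemize}
Validity gives \eqref{eq:nonneg}. Hence every entry of the two matrices in Lemma~\ref{lem:equalities} is nonzero. Since $m\ge6$, every weight in \eqref{eq:inside} is negative. This proves Lemma~\ref{lem:dense}. \hfill\IEEEQED

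\section{Proof of Lemma~\ref{lem:rotation}}\label{apx:rotation}
Let $\Psi$ vanish on $\widehat Z$. Restricting it to rankings with $o$ last gives a score on $3m$ classes that vanishes on $Z$ and has the same weights away from $o$. So Appendix~\ref{apx:dense} applies with $\eta=0$.

Each class $x$ is first in some ranking of $\widehat Z$, and moving it to the end gives another ranking of $\widehat Z$. Hence
\[
\psi(o,x)=\sum_{y\ne x,o}\psi(x,y)\qquad(x\neq o).
\]
Adding up the weights from Lemma~\ref{lem:equalities} and \eqref{eq:inside} gives
\begin{align*}
\psi(o,b_i)&=\big([i<m]+[i=1]\big)\theta,\\
\psi(o,a_i)&=2\theta-\lambda_i(2)+\sum_{j>i}\big(\mu_{ij}(3,3)+\theta\big)\\
&\qquad+\sum_{j<i}\big(\mu_{ji}(3,3)+\theta\big),\\
\psi(o,c_i)&=-2\theta-\sum_{j>i}\big(\mu_{ij}(3,3)+\alpha_{ij}\big)\\
&\qquad-\sum_{j<i}\big(\mu_{ji}(3,3)+\theta\big).
\end{align*}
In particular, $\psi(o,b_m)=0$ for every score vanishing on $\widehat Z$. If $\Psi$ is valid and $\theta>0$, the other weights at $o$ are nonzero by \eqref{eq:nonneg}. The weights away from $o$ are nonzero by Lemma~\ref{lem:dense}.

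It remains to show that $b_m$ and $o$ are never adjacent in $\widehat Z$. Equivalently, $b_m$ is never first or last in a ranking of $Z$. The calculation above, applied to $\widehat\Phi$, gives $\sum_y\phi(b_m,y)=0$. So moving $b_m$ from last to first does not change $\Phi$, and it suffices to show that $\Phi>0$ when $b_m$ is first. In that case $s_m\in\{1,4\}$.

Suppose that some $i<m$ has $s_i\in\{0,2\}$. For the pair $(i,m)$, all the $k_x$ in Appendix~\ref{apx:pair} are at least $1$. By \eqref{eq:R}, the sum in $X_{im}$ is at least $3-3-8=-8$ if $s_m=1$, and at least $3+0-7=-4$ if $s_m=4$. Both bounds exceed the entry of \eqref{eq:C} by $3$. Therefore $\Phi\ge W+3+\delta>0$.

Otherwise $N_0=N_2=0$, and \eqref{eq:W} gives
\[
W\ge(N_1-1)+N_3+N_4+N_5=m-1 .
\]
Again $\Phi\ge W+\delta>0$. \hfill\IEEEQED

\end{document}
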